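\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HX}{\mathcal{H}_X}
\newcommand{\HY}{\mathcal{H}_Y}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Kernel Bayes' Rule without Smoothness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines whether kernel Bayes' rule is universally consistent. The version that discards negative weights is consistent for every likelihood and every prior with finite \(\chi^2\)-divergence from the training distribution, and no weaker moment condition suffices. The original version with signed weights is not. For Gaussian and other smooth kernels, and for any deterministic regularisation parameters tending to zero, it diverges along a subsequence for some model whose prior-to-training density ratio is bounded above and below. We also obtain uniform rates, and prove that the kernel Bayes filter is consistent for arbitrary stationary dynamics under an integrability condition on the likelihood.
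\end{abstract}

\section{Introduction}\label{Sintro}
Kernel Bayes' rule \citep{fukumizu2013} estimates a posterior when the likelihood is known only through examples, and it underlies kernel methods for likelihood-free inference and filtering. It reweights the examples so that they represent the prior, and then solves a weighted regression problem. The original rule allows negative weights; \citet{song2016} and \citet{xu2022} replace them by zero. The guarantees for both versions rest on regularity of the unknown model. \citet{fukumizu2013} assume that certain conditional expectations lie in a reproducing kernel Hilbert space (RKHS) or in the range of a covariance operator, and \citet{johno2015} show that range conditions behind the rule can fail for Gaussian kernels. \citet{xu2022} assume smoothness of both the density ratio and the posterior, and need the weights to converge uniformly. They conjecture that their method tolerates a misspecified density ratio estimator.

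When the prior equals the training distribution, no reweighting is needed, and universal consistency is known \citep{park2020a,park2020b}. For other priors the question has, as far as we know, remained open. The difficulty is that a perturbation argument divides the error of the weights by a power of the second regularisation parameter. Without smoothness this error decays arbitrarily slowly, so no choice of parameters makes such a bound vanish for all models.

In this work, we settle the question for both versions. For non-negative weights we prove an error bound in which this division does not occur. It gives universal consistency (Theorem \ref{Tconsistency}) and uniform rates (Theorem \ref{Trate}), and it proves a precise form of the conjecture of \citet{xu2022}. For signed weights the difficulty is real, and the rule can diverge (Theorem \ref{Tsigned}). We also show that the second moment we require of the density ratio cannot be weakened (Theorem \ref{Tmoment}), and we extend the positive result to filtering (Theorem \ref{Tfilter}).

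\section{Notation, Preliminaries and Problem Set-Up}\label{Ssetup}
Let \(\mathcal{X}\) and \(\mathcal{Y}\) be standard Borel spaces, and let \((X,Y)\) have law \(P\) on \(\mathcal{X}\times\mathcal{Y}\), with marginals \(P_X\) and \(P_Y\). The \textit{likelihood} is the conditional law of \(Y\) given \(X\). We observe i.i.d. copies \(\{(X_i,Y_i)\}_{i=1}^n\) of \((X,Y)\), with empirical measure \(P_n\), and we write \(Pf\) and \(P_nf\) for integrals. The norm of \(L^2(P_X)\) is \(\norm{\cdot}_2\).

The \textit{prior} is another probability measure \(\Pi\) on \(\mathcal{X}\). Since \(P\) determines the likelihood only \(P_X\)-almost everywhere, we need the following for the posterior to be defined.
\begin{assumption}\label{Aac}
The prior \(\Pi\) has a density \(w\) with respect to \(P_X\).
\end{assumption}
The \(\chi^2\)-divergence of \(\Pi\) from \(P_X\) is \(\norm{w}_2^2-1\). We abbreviate \(w_i=w(X_i)\). The prior and the likelihood define the joint law \(Q(dx,dy)=w(x)P(dx,dy)\), with second marginal \(Q_Y\).

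Fix a separable Hilbert space \(\V\) and a measurable \(F:\mathcal{X}\to\V\) with \(\sup_x\norm{F(x)}\leq1\). We want to estimate the posterior expectation
\[g^*(y)=\E_Q[F(X)\mid Y=y],\]
of which we fix a version with \(\sup_y\norm{g^*(y)}\leq1\). The norm of \(L^2(Q_Y;\V)\) is \(\norm{\cdot}_Q\). For \(g:\mathcal{Y}\to\V\), we write
\[[g](y)=\frac{g(y)}{\max\{1,\norm{g(y)}\}}\]
for its pointwise projection onto the unit ball.

\subsection{Kernels and Mean Embeddings}
Let \(\HX\) and \(\HY\) be RKHSs of real functions on \(\mathcal{X}\) and \(\mathcal{Y}\), with canonical feature maps \(\phi\) and \(\psi\). The next assumption, like Assumption \ref{Aac}, is in force throughout. It holds, for example, for Gaussian and Mat\'ern kernels on \(\R^d\).
\begin{assumption}\label{Akernel}
The spaces \(\HX\) and \(\HY\) are separable, and \(\phi\) and \(\psi\) are measurable with norm at most 1. Each space is dense in \(L^2(\mu)\) for every probability measure \(\mu\) on its domain.
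\end{assumption}
We write \(u\otimes v\) for the operator \(f\mapsto\langle v,f\rangle u\). Let \(\G\) be the Hilbert space of Hilbert--Schmidt operators \(g:\HY\to\V\), each regarded as the function \(g(y)=g\psi(y)\). Then \(\sup_y\norm{g(y)}\leq\norm{g}_\G\). The space \(\G\) contains all finite sums of functions \(f(\cdot)e\) with \(f\in\HY\) and \(e\in\V\), so it is dense in \(L^2(\mu;\V)\) for every probability measure \(\mu\).

The prior is supplied through an estimate \(\hat m\in\HX\) of its mean embedding \(m_\Pi=\int\phi\,d\Pi\). We put
\[\eta_n^2=\E\norm{\hat m-m_\Pi}^2.\]
Thus \(\eta_n=0\) if the embedding is known, and \(\eta_n^2\leq1/n\) if \(\hat m\) averages \(\phi\) over \(n\) independent draws from \(\Pi\).

\subsection{Kernel Bayes' Rule}
Let \(\epsilon,\lambda>0\) be regularisation parameters. The first stage computes
\begin{equation}\label{Efirst}
\hat u=(\hat C+\epsilon)^{-1}\hat m,\qquad\hat C=\frac1n\sum_{i=1}^n\phi(X_i)\otimes\phi(X_i).
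\end{equation}
As \citet{xu2022} observe, this is the least-squares density ratio estimator of \citet{kanamori2012}. For weights \(a\in\R^n\), define
\[\hat A_a=\frac1n\sum_{i=1}^na_i\,\psi(Y_i)\otimes\psi(Y_i),\qquad\hat B_a=\frac1n\sum_{i=1}^na_i\,F(X_i)\otimes\psi(Y_i).\]
The \textit{signed rule} of \citet{fukumizu2013}, with their second parameter written as \(\lambda^2\), and the \textit{truncated rule} of \citet{song2016} and \citet{xu2022} are
\begin{alignat}{2}
\hat g^{\pm}&=\hat B_a(\hat A_a^2+\lambda^2)^{-1}\hat A_a,&\qquad a_i&=\hat u(X_i);\label{Esigned}\\
\hat g^{+}&=\hat B_a(\hat A_a+\lambda)^{-1},&a_i&=\max\{\hat u(X_i),0\}.\label{Etruncated}
\end{alignat}
The choice \(F=\phi\) estimates the mean embedding of the posterior, and \(\V=\R\) estimates a single posterior expectation. For any non-negative weights, the normal equations show that \(\hat B_a(\hat A_a+\lambda)^{-1}\) is the minimiser over \(\G\) of
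\begin{equation}\label{Eobjective}
\frac1n\sum_{i=1}^na_i\norm{F(X_i)-g(Y_i)}^2+\lambda\norm{g}_\G^2.
\end{equation}
The weights depend on the response of this regression. Unlike in covariate shift, wrong weights therefore change the regression function itself.

\section{Universal Consistency}\label{Sconsistency}
In this section we analyse the truncated rule. Proposition \ref{Pweights} bounds the error of the weights at the sample points, and Proposition \ref{Pregression} bounds the error of the second stage for arbitrary non-negative weights. Theorem \ref{Tconsistency} combines the two.

The first proof pairs a deterministic spectral bound with the second moment of a single Hilbert-space average, a technique used for regression by \citet{smale2007} and \citet{park2020b}.
\begin{proposition}[Weight Error]\label{Pweights}
If \(w\in L^2(P_X)\), then for every \(u_0\in\HX\),
\[\E\left[\frac1n\sum_{i=1}^n(\hat u(X_i)-w_i)^2\right]\leq2\norm{u_0-w}_2^2+2\epsilon\norm{u_0}_{\HX}^2+\frac{\norm{w}_2^2}{n\epsilon}+\frac{\eta_n^2}{\epsilon}.\]
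\end{proposition}
\begin{proof}
Give \(\R^n\) the norm \(\norm{v}_n^2=\frac1n\sum_iv_i^2\), let \(S:\HX\to\R^n\) be evaluation at \(X_1,\dots,X_n\), and let \(\mathbf{w}=(w_i)_i\). Then \(\hat C=S^*S\). The vector \(S^*\mathbf{w}=\frac1n\sum_iw_i\phi(X_i)\) is an i.i.d. average with mean \(m_\Pi\), so \(\xi=\hat m-S^*\mathbf{w}\) satisfies
\[\E\norm{\xi}^2\leq2\eta_n^2+2\norm{w}_2^2/n.\]
Now write
\[S\hat u-\mathbf{w}=\left(S(S^*S+\epsilon)^{-1}S^*\mathbf{w}-\mathbf{w}\right)+S(S^*S+\epsilon)^{-1}\xi.\]
The function \((S^*S+\epsilon)^{-1}S^*\mathbf{w}\) minimises \(\norm{Su-\mathbf{w}}_n^2+\epsilon\norm{u}_{\HX}^2\). Hence the first term has squared norm at most \(\norm{Su_0-\mathbf{w}}_n^2+\epsilon\norm{u_0}_{\HX}^2\). By the spectral theorem and \(\sup_{s\geq0}s/(s+\epsilon)^2=1/(4\epsilon)\), the second has squared norm at most \(\norm{\xi}^2/(4\epsilon)\). Bound the squared norm of the sum by twice the sum of the squared norms, and take expectations.
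\end{proof}

For the second stage we need a deviation bound that does not depend on the dimension of \(\V\). For \(g\in\G\), put
\[\ell_g(x,y)=\norm{F(x)-[g](y)}^2-\norm{F(x)-g^*(y)}^2,\qquad h_g=\ell_g-\ell_g^2/32.\]
Then \(|\ell_g|\leq4\) and \(|h_g|\leq9/2\).
\begin{lemma}\label{Ldeviation}
For every \(v\in L^2(P_X)\),
\[\E\sup_{g\in\G}\left\{(P-P_n)(vh_g)-\lambda\norm{g}_\G^2\right\}\leq\frac{130\norm{v}_2^2}{n\lambda}.\]
\end{lemma}
\begin{proof}
Let \(r_g=\norm{g(y)}\) and \(s_g=\langle F(x),g(y)\rangle\), so that \(|s_g|\leq r_g\) and
\[\norm{F(x)-[g](y)}^2=\norm{F(x)}^2-\frac{2s_g}{\max\{1,r_g\}}+\min\{1,r_g\}^2.\]
On the convex set \(\{|s|\leq r\}\), this expression is continuous and piecewise smooth, with both partial derivatives bounded by 2. The map \(t\mapsto t-t^2/32\) is \(\frac54\)-Lipschitz on \([-4,4]\). Therefore
\[(h_g-h_{g'})^2\leq16\left((r_g-r_{g'})^2+(s_g-s_{g'})^2\right).\]
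Let \(\kappa=\sqrt{\pi/2}\), let \(v_i=v(X_i)\), and let \(\gamma_i\) be independent standard normal variables. Apply Lemma \ref{Lcontraction} to \(vh_g\), \(vr_g\) and \(vs_g\), and split the penalty in half. This bounds the left-hand side by \(I_1+I_2\), where
\begin{align*}
I_1&=\E\sup_g\left\{\frac{8\kappa}{n}\sum_i\gamma_iv_i\langle F(X_i),g(Y_i)\rangle-\frac\lambda2\norm{g}_\G^2\right\},\\
I_2&=\E\sup_g\left\{\frac{8\kappa}{n}\sum_i\gamma_iv_i\norm{g(Y_i)}-\frac\lambda2\norm{g}_\G^2\right\}.
\end{align*}
The first supremum is that of a concave quadratic, so
\[I_1=\frac{1}{2\lambda}\E\left\lVert\frac{8\kappa}{n}\sum_i\gamma_iv_i\,F(X_i)\otimes\psi(Y_i)\right\rVert_\G^2\leq\frac{32\kappa^2\norm{v}_2^2}{n\lambda}.\]
In \(I_2\) we may restrict to \(g\) of finite rank. For such \(g\), let \(G\) be a standard Gaussian vector in its range, and let \(f_G=\langle G,g(\cdot)\rangle\in\HY\). Then \(\norm{g(y)}=\kappa\E_G|f_G(y)|\) and \(\norm{g}_\G^2=\E_G\norm{f_G}_{\HY}^2\). Bounding the average over \(G\) by a supremum gives
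\[I_2\leq\E\sup_{f\in\HY}\left\{\frac{8\kappa^2}{n}\sum_i\gamma_iv_i|f(Y_i)|-\frac\lambda2\norm{f}_{\HY}^2\right\}.\]
By Lemma \ref{Lsudakov}, removing the absolute values does not decrease this expectation. The computation for \(I_1\) then gives \(I_2\leq32\kappa^4\norm{v}_2^2/(n\lambda)\). Finally, \(32(\kappa^2+\kappa^4)<130\).
\end{proof}

\begin{proposition}[Regression Error]\label{Pregression}
Let \(a_1,\dots,a_n\geq0\) be random weights, which may depend on the sample in any way. Put
\[\hat g=\hat B_a(\hat A_a+\lambda)^{-1},\qquad D=\frac1n\sum_{i=1}^n\left(\sqrt{a_i}-\sqrt{w_i}\right)^2.\]
Take any \(g_0\in\G\), any \(M\geq4\) with \(\sup_y\norm{g_0(y)}\leq M-3\), and any \(\tau\in(0,\infty]\). Then
\[\E\norm{[\hat g]-g^*}_Q^2\leq3\norm{g_0-g^*}_Q^2+2\lambda\norm{g_0}_\G^2+12M^2\,\E D+\frac{260\norm{w\wedge\tau}_2^2}{n\lambda}+18P(w-\tau)_+.\]
\end{proposition}
\begin{proof}
Let \(\ell^0=\norm{F-g_0}^2-\norm{F-g^*}^2=\langle g_0-g^*,g_0+g^*-2F\rangle\). Pointwise, \(|\ell^0|\leq M\norm{g_0-g^*}\leq M^2\). Since \(g^*\) is a conditional expectation under \(Q\),
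\begin{equation}\label{Emoments}
P(w\ell^0)=\norm{g_0-g^*}_Q^2,\qquad P\left(w(\ell^0)^2\right)\leq M^2\norm{g_0-g^*}_Q^2.
\end{equation}
The same reasoning applies to \([g]\), with 4 in place of \(M\). It gives
\begin{equation}\label{Elower}
P(wh_g)\geq\tfrac12\norm{[g]-g^*}_Q^2\qquad\text{for all }g\in\G.
\end{equation}
Projection onto the unit ball does not increase the distance to \(F(X_i)\). As the weights are non-negative and \(\hat g\) minimises \eqref{Eobjective},
\begin{equation}\label{Ebasic}
\frac1n\sum_ia_i\ell_{\hat g}(X_i,Y_i)+\lambda\norm{\hat g}_\G^2\leq\frac1n\sum_ia_i\ell^0(X_i,Y_i)+\lambda\norm{g_0}_\G^2.
\end{equation}
We now exchange \(a_i\) for \(w_i\). With \(d_i=|\sqrt{a_i}-\sqrt{w_i}|\), we have \(|a_i-w_i|\leq d_i^2+2d_i\sqrt{w_i}\). So whenever \(K>0\) and \(|t|\leq K^2\),
\[|a_i-w_i|\,|t|\leq3K^2d_i^2+\frac{w_it^2}{2K^2}.\]
Use this with \(K=4\) on the left of \eqref{Ebasic} and with \(K=M\) on the right. Since \(48+3M^2\leq6M^2\),
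\[P_n(wh_{\hat g})+\lambda\norm{\hat g}_\G^2\leq P_n\left(w\ell^0+\frac{w(\ell^0)^2}{2M^2}\right)+\lambda\norm{g_0}_\G^2+6M^2D.\]
Combining this with \eqref{Emoments} and \eqref{Elower},
\[\tfrac12\E\norm{[\hat g]-g^*}_Q^2\leq\tfrac32\norm{g_0-g^*}_Q^2+\lambda\norm{g_0}_\G^2+6M^2\E D+\E\sup_g\left\{(P-P_n)(wh_g)-\lambda\norm{g}_\G^2\right\}.\]
In the last term, split \(w=w\wedge\tau+(w-\tau)_+\). Lemma \ref{Ldeviation} handles the first part. The second contributes at most \(9P(w-\tau)_+\), because \(|h_g|\leq9/2\).
\end{proof}
\begin{remark}
Analysing a projected estimator is a standard device in regression \citep{steinwart2008}. Here it makes the cost of wrong weights a multiple of their squared Hellinger error \(D\), with no negative power of \(\lambda\). This is the form in which we prove the robustness conjectured by \citet{xu2022}. The bound applies whether or not the weights converge, and \(w\) need not be bounded or belong to \(\HX\).
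\end{remark}

\begin{theorem}[Universal Consistency]\label{Tconsistency}
Suppose that \(\epsilon=\epsilon_n\) and \(\lambda=\lambda_n\) tend to 0, that \(n\epsilon_n\to\infty\) and \(n\lambda_n\to\infty\), and that \(\eta_n^2/\epsilon_n\to0\). Then for every \(P\) and every prior with \(w\in L^2(P_X)\),
\[\E\norm{[\hat g^+]-g^*}_Q^2\to0.\]
Moreover, if \(Y^\circ\sim Q_Y\) is independent of the sample and of \(\hat m\), then the unprojected rule satisfies
\[\norm{\hat g^+(Y^\circ)-g^*(Y^\circ)}\to0\quad\text{in probability.}\]
\end{theorem}
\begin{proof}
For the weights in \eqref{Etruncated},
\[\left(\sqrt{a_i}-\sqrt{w_i}\right)^2\leq|a_i-w_i|\leq|\hat u(X_i)-w_i|.\]
By the Cauchy--Schwarz inequality and Proposition \ref{Pweights}, \(\limsup_n(\E D)^2\leq2\norm{u_0-w}_2^2\) for every \(u_0\in\HX\). Since \(\HX\) is dense, \(\E D\to0\). Proposition \ref{Pregression} with \(\tau=\infty\) now gives
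\[\limsup_n\E\norm{[\hat g^+]-g^*}_Q^2\leq3\norm{g_0-g^*}_Q^2\qquad\text{for every }g_0\in\G,\]
and the first claim follows from the density of \(\G\).

For the second claim, apply the first to \(F/2\). The estimate and the target become \(\hat g^+/2\) and \(g^*/2\). Whenever \([\hat g^+/2](Y^\circ)\) is at distance less than \(1/2\) from \(g^*(Y^\circ)/2\), it lies in the open unit ball, so it equals \(\hat g^+(Y^\circ)/2\).
\end{proof}

\subsection{Uniform Rates}
The same two propositions give rates once the approximation errors are controlled. Condition (ii) below holds with \(\beta=1\) if \(\norm{w}_{\HX}^2\leq R\). Smaller values of \(\beta\) allow density ratios outside \(\HX\).
\begin{theorem}\label{Trate}
For \(R\geq1\) and \(0<\beta\leq1\), let \(\mathcal{P}(R,\beta)\) be the class of pairs \((P,\Pi)\) such that
\begin{enumerate}[(i)]
\item \(w\geq1/R\);
\item \(\inf_{u\in\HX}\{\norm{u-w}_2^2+s\norm{u}_{\HX}^2\}\leq Rs^\beta\) for all \(0<s\leq1\);
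\item \(g^*\) agrees \(Q_Y\)-almost everywhere with some \(g_0\in\G\) with \(\norm{g_0}_\G\leq R\).
\end{enumerate}
Suppose \(\eta_n^2\leq R/n\), and take \(\epsilon=n^{-1/(1+\beta)}\) and \(\lambda=n^{-1/2}\). Then, for a constant \(C_R\) depending only on \(R\),
\[\sup_{(P,\Pi)\in\mathcal{P}(R,\beta)}\E\norm{[\hat g^+]-g^*}_Q^2\leq C_R\,n^{-\beta/(1+\beta)}.\]
\end{theorem}
\begin{proof}
Condition (ii) with \(s=1\) gives \(\norm{w}_2^2\leq2R\). By (i), \((\sqrt{a_i}-\sqrt{w_i})^2\leq R(\hat u(X_i)-w_i)^2\). So Proposition \ref{Pweights} gives \(\E D\leq5R^2n^{-\beta/(1+\beta)}\). Proposition \ref{Pregression}, with \(M=R+3\) and \(\tau=\infty\), bounds the error by
\[(2R^2+520R)\,n^{-1/2}+60R^2(R+3)^2\,n^{-\beta/(1+\beta)}.\qedhere\]
\end{proof}
\begin{remark}
For \(\beta=1\) the rate is \(n^{-1/2}\), and no larger exponent holds for all kernels. Indeed, the case \(\Pi=P_X\) contains ordinary regression over an RKHS ball. Its minimax rate is \(n^{-b/(b+1)}\) when the kernel has eigenvalues of order \(j^{-b}\), and \(b>1\) is arbitrary \citep{caponnetto2007}. We make no optimality claim for \(\beta<1\).
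\end{remark}

\subsection{Priors with Infinite Divergence}
Proposition \ref{Pregression} does not need \(w\in L^2(P_X)\), so a different first stage can reach every prior allowed by Assumption \ref{Aac}. Suppose \(\hat r_n:\mathcal{X}\to[0,\infty]\) is independent of the sample, and \(\hat r_n(X_1)\to w(X_1)\) in probability.

Such an estimate is available if we have further draws from \(P_X\) and \(\Pi\). In their equal mixture, a point \(x\) comes from \(\Pi\) with probability \(w(x)/(1+w(x))\). We can estimate this probability by any universally consistent \([0,1]\)-valued regression rule, and let \(\hat r_n\) be the estimated odds.
\begin{proposition}\label{Pcap}
Let \(T_n\) be the largest \(t\in[0,n]\) with \(P_n(\hat r_n\wedge t)\leq1\), and let \(a_i=\hat r_n(X_i)\wedge T_n\). If \(\lambda_n\to0\) and \(n\lambda_n\to\infty\), then \(\hat g=\hat B_a(\hat A_a+\lambda_n)^{-1}\) satisfies \(\E\norm{[\hat g]-g^*}_Q^2\to0\).
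\end{proposition}
\begin{proof}
Fix \(0<t<\operatorname{ess\,sup}w\), so that \(P(w\wedge t)<1\). By bounded convergence, \(P_n|\hat r_n\wedge t-w\wedge t|\to0\) in mean. Hence \(T_n\geq t\) with probability tending to 1, and
\[D\leq\frac1n\sum_i|a_i-w_i|\leq\frac2n\sum_i(w_i-a_i)_++1-P_nw\leq2P(w-t)_++o_P(1).\]
Letting \(t\) increase to \(\operatorname{ess\,sup}w\) shows that \(D\to0\) in probability. As \(D\leq1+P_nw\), which is uniformly integrable, \(\E D\to0\). In Proposition \ref{Pregression}, let \(n\to\infty\), then \(\tau\to\infty\), and then \(g_0\to g^*\).
\end{proof}

\section{Inconsistency}\label{Sinconsistency}
We now show that Theorem \ref{Tconsistency} fails if we keep the negative weights, and also if we weaken the moment condition on \(w\). In this section \(\mathcal{X}=\mathcal{Y}=\R\); examples in \(\R^d\) follow by working on a line. The prior embedding is known exactly, \(F:\R\to[-1,1]\) is any non-constant continuous function, and \(\epsilon_n,\lambda_n\) are any deterministic positive sequences tending to 0. We do not treat data-driven parameters.
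\begin{assumption}\label{Asmooth}
The map \(\phi\) is differentiable in norm, and \(\phi(z_0),\dots,\phi(z_m),\phi'(z_0)\) are linearly independent whenever \(z_0,\dots,z_m\) are distinct. The same holds for \(\psi\).
\end{assumption}
This holds for every translation-invariant kernel with a spectral density of finite second moment, including the Gaussian kernel and Mat\'ern kernels of order greater than 1. To see this, represent \(\phi(z)\) as \(\omega\mapsto e^{\mathrm{i}\omega z}\) in \(L^2\) of the spectral measure, and recall that a non-trivial exponential polynomial has isolated zeros.

Both counterexamples use the following lemma. On a cluster of points of suitable diameter, a regularised kernel fit behaves like an unregularised affine fit, even if some weights are negative.
\begin{lemma}\label{Lcluster}
Suppose Assumption \ref{Asmooth} holds. Fix distinct reals \(z_0,\dots,z_m\), offsets \(\theta_1,\dots,\theta_r\in\R\), and non-zero complex numbers \(\zeta_n\to0\). There are positive numbers \(t_n\to0\) with the following property.

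List the points \(z_1,\dots,z_m,z_0+t_n\theta_1,\dots,z_0+t_n\theta_r\) as \(x_{n,1},\dots,x_{n,m+r}\). Let \(b^{(n)}\to b\) and \(c^{(n)}\to c\) in \(\R^{m+r}\), where \(b_1,\dots,b_m\neq0\) and the matrix
\[N=\sum_{j=1}^rb_{m+j}(1,\theta_j)^T(1,\theta_j)\]
is invertible. If \(U_n\) in the complexification of \(\HX\) solves
\begin{equation}\label{Ecluster}
\sum_ib^{(n)}_iU_n(x_{n,i})\phi(x_{n,i})+\zeta_nU_n=\sum_ic^{(n)}_i\phi(x_{n,i}),
\end{equation}
then \(U_n(z_i)\to c_i/b_i\) for \(1\leq i\leq m\), and for \(1\leq j\leq r\),
\[U_n(z_0+t_n\theta_j)\to(1,\theta_j)N^{-1}\sum_{k=1}^rc_{m+k}(1,\theta_k)^T.\]
The same holds for \(\psi\) and \(\HY\).
\end{lemma}
\begin{proof}
Let \(\sigma_n=|\zeta_n|^{1/2}\) and
\[\varrho(t)=\max_j\norm{\phi(z_0+t\theta_j)-\phi(z_0)-t\theta_j\phi'(z_0)}=o(t).\]
For each fixed \(K\), we have \(\varrho(K\sigma_n)/\sigma_n\to0\). Letting \(K\) grow slowly enough, we find \(t_n\to0\) with \(\sigma_n/t_n\to0\) and \(\varrho(t_n)/\sigma_n\to0\).

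Let \(\mathbf{u}_n=(U_n(x_{n,i}))_i\) and \(\nu_n=\max\{1,|\mathbf{u}_n|\}\). Taking the inner product of \eqref{Ecluster} with \(U_n\) gives \(\norm{U_n}=O(\nu_n/\sigma_n)\). Let \(E\subseteq\mathbb{C}^{m+r}\) consist of the vectors whose last \(r\) coordinates have the form \(\alpha_0+\alpha_1\theta_j\). By the reproducing property, the distance from \(\mathbf{u}_n\) to \(E\) is \(O(\norm{U_n}\varrho(t_n))=o(\nu_n)\).

Now fix a real vector \(e\in E\), with cluster coefficients \(\alpha_0,\alpha_1\). By linear independence, there are \(f_n\in\HX\) with
\[f_n(z_i)=e_i\ \ (1\leq i\leq m),\qquad f_n(z_0)=\alpha_0,\qquad f_n'(z_0)=\alpha_1/t_n,\qquad\norm{f_n}=O(1/t_n).\]
Since \(\varrho(t_n)/t_n\to0\), we have \(f_n(x_{n,i})\to e_i\) for all \(i\). Also, \(|\zeta_n\langle U_n,f_n\rangle|=O(\nu_n\sigma_n/t_n)=o(\nu_n)\). Testing \eqref{Ecluster} against \(f_n\) therefore gives
\[\sum_ie_i\left(b_i\mathbf{u}_{n,i}-c_i\right)=o(\nu_n).\]
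On \(E\), the bilinear form \(\sum_ib_ie_ie_i'\) has the invertible matrix \(\operatorname{diag}(b_1,\dots,b_m)\oplus N\). Hence \(\mathbf{u}_n=\mathbf{u}+o(\nu_n)\), where \(\mathbf{u}\in E\) is the claimed limit. This forces \(\nu_n\) to be bounded, so \(\mathbf{u}_n\to\mathbf{u}\).
\end{proof}

Both models are built by a gliding hump argument. We start from \(P=\delta_{(0,0)}\) and \(\Pi=\delta_0\), and fix a budget \(\Delta_0>0\). Step \(j\) moves some mass from these two \textit{base atoms} to finitely many new points. It also selects a sample size \(n_j>n_{j-1}\) and an open set \(O_j\subseteq\R\) such that the rule \(\hat g\) under study satisfies
\begin{equation}\label{Ehump}
\Pr\left(\hat g(0)\in O_j\right)>1-1/j\qquad\text{at sample size }n_j.
\end{equation}
After step \(j\) there are only finitely many possible samples of size \(n_j\), and for each of them \(\hat g(0)\) is continuous in \(m_\Pi\). Both \(m_\Pi\) and the law of the sample depend continuously on \((P,\Pi)\) in total variation. So there is \(\Delta_j>0\) such that \eqref{Ehump} survives any further movement of mass at most \(\Delta_j\) in each measure.

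We allow step \(j\) to move at most \(2^{-j}\min\{\Delta_0,\dots,\Delta_{j-1}\}\) in each measure. The models then converge in total variation. The limit satisfies \eqref{Ehump} for every \(j\), and both base atoms keep mass at least \(1-\Delta_0\).

\subsection{Divergence of the Signed Rule}
\begin{theorem}\label{Tsigned}
Suppose Assumption \ref{Asmooth} holds. There is a pair \((P,\Pi)\) such that \(1/5\leq w\leq13/5\), the observation \(y=0\) has probability \(Q_Y(\{0\})\geq9/10\), the posterior given \(y=0\) is a point mass, and yet
\[|\hat g^\pm(0)|\to\infty\quad\text{in probability along a subsequence of sample sizes.}\]
\end{theorem}
\begin{proof}
Take \(\Delta_0=1/10\). At step \(j\), choose a point \(x_j\) outside the current support of \(P_X\) with \(F(x_j)\neq F(0)\), and choose \(\alpha>0\) so that \(15\alpha\) is within the budget. Move mass \(15\alpha\) from each base atom to three new points as follows:
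\[\begin{array}{c|ccc}
x&x_j&x_j+t_n&x_j+2t_n\\
y&\theta t_n'&t_n'&t_n'\\\hline
P\text{-mass}&5\alpha&5\alpha&5\alpha\\
\Pi\text{-mass}&\alpha&\alpha&13\alpha
\end{array}\]
Here \(\theta\in(2,4)\) is fixed below, independently of \(n\). The scale \(t_n\) comes from Lemma \ref{Lcluster} for \(\phi\), with centre \(x_j\), offsets \(0,1,2\) and \(\zeta_n=\epsilon_n\). The scale \(t_n'\) comes from the lemma for \(\psi\), with centre \(0\), offsets \(0,\theta,1\) and \(\zeta_n=\mathrm{i}\lambda_n\). In each case, the remaining old support points are \(z_1,\dots,z_m\).

We study this model as \(n\to\infty\). The positions of the atoms depend on \(n\), but their masses do not. We can therefore generate all samples from one i.i.d. sequence of atom labels, and the empirical frequencies converge almost surely.

\textit{First stage.} Equation \eqref{Efirst} has the form \eqref{Ecluster}, with \(b^{(n)}\) the empirical frequencies and \(c^{(n)}\) the prior masses. So \(\hat u\to w\) at the old points. At the new points, \(\hat u\) converges to the least-squares affine fit of \((1,1,13)/5\) at \(0,1,2\), which is \((-1,5,11)/5\). Call the empirical frequency of a point times the value of \(\hat u\) there its \textit{effective mass}. The effective masses of the old points converge to their prior masses, and those of the new points converge to \(-\alpha\), \(5\alpha\) and \(11\alpha\).

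\textit{Second stage.} Since \(s/(s^2+\lambda^2)=\operatorname{Re}(s+\mathrm{i}\lambda)^{-1}\) for real \(s\), we have
\[\hat g^\pm=\operatorname{Re}U_n,\qquad U_n=(\hat A_a+\mathrm{i}\lambda_n)^{-1}\frac1n\sum_ia_iF(X_i)\psi(Y_i).\]
This again has the form \eqref{Ecluster}. The old values \(y\neq0\) have positive limiting weights. Let \(\pi_0\geq9/10\) be the mass of the base atom after the move. The cluster at \(y=0\) has limiting weights \(\pi_0,-\alpha,16\alpha\) at offsets \(0,\theta,1\), so
\[N=\begin{pmatrix}\pi_0+15\alpha&\alpha(16-\theta)\\\alpha(16-\theta)&\alpha(16-\theta^2)\end{pmatrix}.\]
By continuity of \(F\), the corresponding coefficients \(c\) are \(\pi_0F(0)\), \(-\alpha F(x_j)\) and \(16\alpha F(x_j)\). If \(\det N\neq0\), Lemma \ref{Lcluster} gives, almost surely,
\begin{equation}\label{Epole}
\hat g^\pm(0)\to F(x_j)+\left(F(0)-F(x_j)\right)\frac{\pi_0\alpha(16-\theta^2)}{\det N}.
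\end{equation}
The determinant is a quadratic polynomial in \(\theta\). It equals \(\alpha(12\pi_0-16\alpha)>0\) at \(\theta=2\), and \(-144\alpha^2<0\) at \(\theta=4\). It therefore has a root in \((2,4)\), where the numerator in \eqref{Epole} does not vanish.

Fix \(\theta\) near this root so that the limit in \eqref{Epole} lies in \(O_j=\{s:|s|>j\}\). Then \eqref{Ehump} holds for all large \(n\). Choose such an \(n_j\), large enough that the new points differ from the old ones, and freeze their positions at \(n=n_j\).

In the limiting model, \(w\) takes only the values \(1\), \(1/5\) and \(13/5\), and \(Y=0\) occurs only when \(X=0\). This proves all the claims.
\end{proof}
\begin{remark}
For \(F\) in the unit ball of \(\HX\), the estimate is the inner product of \(F\) with the estimated posterior embedding. So the estimated embedding also diverges in norm. On the same model, the truncated rule is consistent for any parameters allowed by Theorem \ref{Tconsistency}.
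\end{remark}

\subsection{Necessity of the Second Moment}
\begin{theorem}\label{Tmoment}
Suppose Assumption \ref{Asmooth} holds, and let \(\Phi:[0,\infty)\to[0,\infty)\) be non-decreasing with \(\Phi(t)/t^2\to0\) as \(t\to\infty\). There is a pair \((P,\Pi)\) with \(\E\Phi(w(X))<\infty\) and \(Y=0\) almost surely, for which \(\hat g^+(0)\) does not converge in probability to \(g^*(0)\).
\end{theorem}
\begin{proof}
When \(Y=0\) almost surely, the truncated rule is
\[\hat g^+(0)=\frac{\frac1n\sum_ia_iF(X_i)}{\frac1n\sum_ia_i+\lambda_n/\norm{\psi(0)}^2}.\]
Choose \(\Delta_0\leq1/2\) so small that \(|F-F(0)|>4\Delta_0\) on some open interval. At step \(j\), take a new centre \(x_j\) in this interval. Place a cluster there, at the scale given by Lemma \ref{Lcluster} for \(\zeta_n=\epsilon_n\), with
\[\text{offsets }(-1,1,R),\qquad P_X\text{-masses }(\alpha,\alpha,\alpha/R^2),\qquad\Pi\text{-masses }(0,0,6j/R).\]
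Here \(3\alpha\) is within the budget, and \(R>1\) is chosen below. As in the previous proof, the effective mass of the point with offset 1 converges almost surely, as \(n\to\infty\), to
\[\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}2+R^{-2}&R^{-1}\\R^{-1}&3\end{pmatrix}^{-1}\begin{pmatrix}6j/R\\6j\end{pmatrix}.\]
This number tends to \(2j\) as \(R\to\infty\). Fix \(R\) so large that it exceeds \(j\), that \(6j/R\) is within the budget, and that
\[\frac{\alpha}{R^2}\,\Phi\left(\frac{6jR}{\alpha}\right)\leq2^{-j}.\]
After truncation, the cluster has limiting effective mass greater than \(j\), while the old points have limiting effective mass at most 1 in total. So \(\hat g^+(0)\) converges to a number within \(2/(j+1)\) of \(F(x_j)\). For large \(n_j\), \eqref{Ehump} holds with \(O_j=\{s:|s-F(x_j)|<2/j\}\).

In the limiting model, \(w\leq2\) except at the points with offset \(R\), so \(\E\Phi(w(X))\leq\Phi(2)+1\). Also \(|g^*(0)-F(0)|\leq2\Delta_0\). At sample size \(n_j\), the error therefore exceeds \(2\Delta_0-2/j\) with probability greater than \(1-1/j\).
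\end{proof}

\section{The Kernel Bayes Filter}\label{Sfilter}
In filtering, each estimated posterior produces the next prior. Theorem \ref{Tconsistency} cannot simply be iterated, because it asks for a rate on the prior and returns none for the posterior. We avoid this by following densities in \(L^2(P_X)\), where the regularised prediction step is a contraction.

Consider a hidden Markov model \((X_t^\circ,Y_t^\circ)_{t\geq1}\) whose state process is stationary with marginal \(P_X\), and whose observations follow the likelihood of \(P\). The transition kernel is otherwise arbitrary, and may be deterministic. The training data are i.i.d. triples \((X_i,Y_i,X_i')\), independent of this process, where \((X_i,Y_i)\sim P\) and \(X_i'\) is one transition from \(X_i\).
\begin{assumption}\label{Alikelihood}
The law \(P\) has a density \(p\) with respect to \(P_X\otimes P_Y\). There are measurable functions \(p_-,p_+\) with
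\[0<p_-(y)\leq p(x,y)\leq p_+(y)<\infty,\qquad\int\frac{p_+^2}{p_-}\,dP_Y<\infty.\]
\end{assumption}
For example, this holds if \(Y\) is any bounded measurable function of \(X\) plus independent, non-degenerate Gaussian noise in \(\R^d\).

The filter alternates the truncated rule with the kernel sum rule of \citet{song2009}, as in \citet{xu2022}. Put
\[\hat T=\frac1n\sum_i\phi(X_i')\otimes\phi(X_i),\qquad\hat m_1=\frac1n\sum_i\phi(X_i).\]
For \(t\geq1\), with \(F=\phi\), set
\[\hat u_t=(\hat C+\epsilon)^{-1}\hat m_t,\qquad\hat\mu_t=\hat B_a(\hat A_a+\lambda)^{-1}\psi(Y_t^\circ),\qquad\hat m_{t+1}=\hat T(\hat C+\epsilon)^{-1}\hat\mu_t,\]
where \(a_i=\max\{\hat u_t(X_i),0\}\). The same data and parameters are used at every step.

We first study the population version of the update. For a non-zero \(a\geq0\) in \(L^2(P_X)\), define
\[\rho_a(y)=\int a(x)p(x,y)\,dP_X(x),\qquad\Gamma_a(y)=\frac{a\,p(\cdot,y)}{\rho_a(y)}\in L^2(P_X).\]
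Thus \(\Gamma_a(y)\) is the posterior density for the prior proportional to \(a\). Let
\[A_a=\int\rho_a\,\psi\otimes\psi\,dP_Y,\qquad V_{a,\lambda}=\left(\int\rho_a\,\Gamma_a\otimes\psi\,dP_Y\right)(A_a+\lambda)^{-1},\]
and set both to 0 if \(a=0\). Then \(V_{a,\lambda}\) minimises \(\int\rho_a\norm{\Gamma_a-V}_2^2\,dP_Y+\lambda\norm{V}^2\) over Hilbert--Schmidt operators \(V:\HY\to L^2(P_X)\), again regarded as functions of \(y\).
\begin{lemma}\label{Lupdate}
Suppose Assumption \ref{Alikelihood} holds. Let \(a_n\geq0\) converge in \(L^2(P_X)\) to a probability density \(v\), and let \(\lambda_n\to0\). Then \(\norm{V_{a_n,\lambda_n}(y)-\Gamma_v(y)}_2\to0\) in \(P_Y\)-measure.
\end{lemma}
\begin{proof}
For each \(y\), we have \(\rho_{a_n}(y)\to\rho_v(y)\) and \(\Gamma_{a_n}(y)\to\Gamma_v(y)\). For large \(n\),
\[\tfrac12p_-\leq\rho_{a_n}\leq2p_+,\qquad\rho_{a_n}\norm{\Gamma_{a_n}}_2^2\leq2\norm{a_n}_2^2\,\frac{p_+^2}{p_-}.\]
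Compare the minimiser with a fixed \(V\), which is a bounded function of \(y\). Dominated convergence gives
\[\limsup_n\int\rho_{a_n}\norm{\Gamma_{a_n}-V_{a_n,\lambda_n}}_2^2\,dP_Y\leq\int\rho_v\norm{\Gamma_v-V}_2^2\,dP_Y.\]
By density, the right-hand side can be made arbitrarily small. The claim follows because \(\rho_{a_n}\geq p_-/2>0\).
\end{proof}

\begin{theorem}[Consistency of the Filter]\label{Tfilter}
Suppose Assumption \ref{Alikelihood} holds, \(\epsilon_n,\lambda_n\to0\) and \(n\epsilon_n^6\lambda_n^4\to\infty\). Then for every fixed \(t\geq1\),
\[\left\lVert\hat\mu_t-\E\left[\phi(X_t^\circ)\mid Y_1^\circ,\dots,Y_t^\circ\right]\right\rVert_{\HX}\to0\quad\text{in probability.}\]
\end{theorem}
\begin{proof}
Let \(\iota:\HX\to L^2(P_X)\) be the inclusion, so that \(\iota^*v=\E[v(X)\phi(X)]\). Let \(Kv(x')=\E[v(X_1)\mid X_1'=x']\). By stationarity, \(K\) is a contraction of \(L^2(P_X)\), and it maps the density of a state to the density of the next state. Put \(C=\iota^*\iota\) and \(T=\iota^*K\iota\). These are the means of \(\hat C\) and \(\hat T\). By Chebyshev's inequality in the Hilbert--Schmidt norm, \(\hat C-C\) and \(\hat T-T\) are \(O_P(n^{-1/2})\).

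The spectral theorem gives \(\norm{(C+\epsilon)^{-1}\iota^*}_{\textnormal{op}}\leq\epsilon^{-1/2}\). It also shows that the operators \(J_\epsilon=\iota(C+\epsilon)^{-1}\iota^*\) are contractions. They converge strongly to the identity as \(\epsilon\to0\), because \(\iota\) has dense range.

Let \(q_t\) be the density of \(X_t^\circ\) given \(Y_1^\circ,\dots,Y_{t-1}^\circ\). Then \(q_1=1\) and \(q_{t+1}=K\Gamma_{q_t}(Y_t^\circ)\in L^2(P_X)\). The target in the theorem is \(\iota^*\Gamma_{q_t}(Y_t^\circ)\). We prove by induction that
\begin{equation}\label{Einduction}
\norm{\iota\hat u_t-q_t}_2=o_P(1),\qquad\norm{\hat u_t}_{\HX}=O_P(\epsilon^{-1/2}),
\end{equation}
and obtain the theorem along the way. For \(t=1\), the resolvent identity gives \(\hat u_1=(C+\epsilon)^{-1}\iota^*1+O_P(n^{-1/2}\epsilon^{-2})\), which implies \eqref{Einduction}. Now suppose \eqref{Einduction} holds at time \(t\), and let \(a=(\hat u_t)_+\). Then \(\norm{a-q_t}_2=o_P(1)\).

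\textit{Sampling error.} Let \(W\) be either \(\psi(Y)\otimes\psi(Y)\) or \(\phi(X)\otimes\psi(Y)\). Let \(u\) and \(e\) range over the unit balls of \(\HX\) and of the relevant Hilbert--Schmidt space. The product \(u(X)_+\langle e,W\rangle\) is a \(\sqrt2\)-Lipschitz function of \((u(X),\langle e,W\rangle)\in[-1,1]^2\). Lemma \ref{Lcontraction}, with no penalty, gives
\[\E\sup_{\norm{u}_{\HX}\leq1}\norm{(P-P_n)(u_+W)}\leq\frac{4\sqrt2\,\kappa}{\sqrt n}.\]
By positive homogeneity and \eqref{Einduction}, \(\hat A_a\) and \(\hat B_a\) are within \(O_P((n\epsilon)^{-1/2})\) of \(A_a\) and \(B_a=P(a\,\phi\otimes\psi)\) respectively. We have \(\norm{B_a}\leq\norm{a}_2=O_P(1)\) and \(B_a(A_a+\lambda)^{-1}=\iota^*V_{a,\lambda}\). Both \(\hat A_a\) and \(A_a\) are positive, so the resolvent identity yields
\begin{equation}\label{Eupdate}
\hat\mu_t=\iota^*v_t+O_P\left((n\epsilon)^{-1/2}\lambda^{-2}\right),\qquad v_t=V_{a,\lambda}(Y_t^\circ).
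\end{equation}

\textit{Update.} Given the training data and the earlier observations, \(a\) is fixed and \(Y_t^\circ\) has law \(\rho_{q_t}P_Y\), which does not depend on \(n\). Every subsequence has a further subsequence along which \(a\to q_t\) in \(L^2(P_X)\) almost surely. Along it, Lemma \ref{Lupdate} applies conditionally, and bounded convergence removes the conditioning. Hence
\[\norm{v_t-\Gamma_{q_t}(Y_t^\circ)}_2=o_P(1).\]
Together with \eqref{Eupdate}, this proves the theorem at time \(t\).

\textit{Prediction.} Using \eqref{Eupdate} and the resolvent identity once more,
\begin{align*}
\hat u_{t+1}&=(\hat C+\epsilon)^{-1}\hat T(\hat C+\epsilon)^{-1}\hat\mu_t\\
&=(C+\epsilon)^{-1}\iota^*KJ_\epsilon v_t+O_P\left(n^{-1/2}\epsilon^{-3}+n^{-1/2}\epsilon^{-5/2}\lambda^{-2}\right)
\end{align*}
in \(\HX\). The remainder is \(o_P(1)\) by assumption, and the main term has norm \(O_P(\epsilon^{-1/2})\). Finally, \(\iota\hat u_{t+1}=J_\epsilon KJ_\epsilon v_t+o_P(1)\), which converges in probability to \(K\Gamma_{q_t}(Y_t^\circ)=q_{t+1}\). This is \eqref{Einduction} at time \(t+1\).
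\end{proof}
\begin{remark}
The analyses of kernel filters by \citet{fukumizu2013} and \citet{kanagawa2016} assume that conditional expectations under the model belong to RKHSs. Theorem \ref{Tfilter} needs no continuity of the transition or the likelihood, and one polynomial choice of parameters serves every \(t\). We have not optimised the exponents, and the convergence is not claimed to be uniform in \(t\).
\end{remark}

\appendix
\section{Gaussian Comparison and Symmetrisation}
This appendix records two standard tools, stated for a countable index set \(\Theta\). In our applications, the processes are continuous on separable spaces, so their suprema can be taken over countable dense subsets.
\begin{lemma}[{Sudakov--Fernique inequality; \citealp[Theorem 2.2.3]{adler2007}}]\label{Lsudakov}
Let \((G_\theta)_{\theta\in\Theta}\) and \((H_\theta)_{\theta\in\Theta}\) be Gaussian processes such that \(\E G_\theta=\E H_\theta\) and \(\E(G_\theta-G_{\theta'})^2\leq\E(H_\theta-H_{\theta'})^2\) for all \(\theta,\theta'\). Then \(\E\sup_\theta G_\theta\leq\E\sup_\theta H_\theta\).
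\end{lemma}
The countable case follows from the finite one by monotone convergence.
\begin{lemma}\label{Lcontraction}
Let \(Z_1,\dots,Z_n\) be i.i.d. with law \(P\), and let \(\Omega:\Theta\to\R\). Let \(f_\theta,r_\theta,s_\theta\) be integrable real functions such that, pointwise,
\[(f_\theta-f_{\theta'})^2\leq L^2\left((r_\theta-r_{\theta'})^2+(s_\theta-s_{\theta'})^2\right).\]
Then, with \(\kappa=\sqrt{\pi/2}\) and independent standard normal variables \(\gamma_i,\gamma_i'\),
\[\E\sup_\theta\left\{(P-P_n)f_\theta-\Omega(\theta)\right\}\leq\E\sup_\theta\left\{\frac{2\kappa L}{n}\sum_{i=1}^n\left(\gamma_ir_\theta(Z_i)+\gamma_i's_\theta(Z_i)\right)-\Omega(\theta)\right\}.\]
\end{lemma}
\begin{proof}
Introduce an independent copy of the sample and independent uniform signs \(\sigma_i\), and assign half of \(\Omega\) to each sample. This bounds the left-hand side by
\[\E\sup_\theta\left\{\frac2n\sum_i\sigma_if_\theta(Z_i)-\Omega(\theta)\right\}.\]
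Since \(\kappa\E|\gamma_i|=1\), Jensen's inequality lets us replace \(\sigma_i\) by \(\kappa\sigma_i|\gamma_i|\), which has the law of \(\kappa\gamma_i\). Now apply Lemma \ref{Lsudakov} conditionally on the sample.
\end{proof}
\end{document}
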